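# Projected Gradient for Gromov–Wasserstein Transport: Doubly Exponential Convergence Time and an EXP-Hard Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Yang proved that the iterates of their inexact projected-gradient method for Gromov–Wasserstein optimal transport (GWOT) converge to a single stationary plan. We determine how long this can take and show that the plan is intractable to compute. With exact projections and an input of $N$ bits, the support of the iterates changes at most $2^{\mathrm{poly}(N)}$ times. It is constant after $2^{2^{\mathrm{poly}(N)}}$ iterations, and the limit is rational. No nondegeneracy assumption is needed. The doubly exponential delay does occur, for metric spaces with uniform marginals started from the product coupling. It occurs for every admissible step size and every inner solver that meets small geometric tolerances. Moreover, deciding whether the limit matches two given points is EXP-hard. Hence no polynomial-time algorithm approximates the limit, unconditionally. The results also hold for box-constrained quadratic programs.

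## 1 Introduction

Let $C_{\mathcal X}\in\mathbb R^{n\times n}$ and $C_{\mathcal Y}\in\mathbb R^{m\times m}$ be the distance matrices of two finite metric spaces carrying probability vectors $a$ and $b$. Squared-loss GWOT [14] is equivalent to
$$
\min_{\Pi\in\mathcal U(a,b)} f(\Pi):=-\langle C_{\mathcal X}\Pi C_{\mathcal Y},\Pi\rangle,
\qquad
\mathcal U(a,b):=\{\Pi\ge0:\ \Pi 1_m=a,\ \Pi^\top 1_n=b\}.
\tag{1.1}
$$
The gradient of $f$ is Lipschitz with constant $L_f:=2\|C_{\mathcal X}\|_2\|C_{\mathcal Y}\|_2$.

Solving (1.1) globally is NP-hard [4, 19], so in practice an alignment is the output of a local method. Liang and Yang [12] put one such method on a rigorous footing. They showed that projected gradient (PG), with projections computed up to a checkable residual, converges as a whole sequence to a stationary plan $\Pi^\infty$. Their proof uses the Kurdyka–Łojasiewicz (KL) property, and it does not say when the iterates come close to $\Pi^\infty$. Bounds on the stationarity residual do not say this either, because an iterate can be almost stationary and still far from the limit.

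This paper asks: *how long does PG take to reach its limit, and can any algorithm find that limit quickly?* Discrete local search suggests an answer, since its runs have at most exponential length and its outcome can be computed in polynomial space. PG turns out to be exponentially slower. The reason is that a very small entry of the plan can store exponentially many bits in its logarithm, and the iteration can compute with those bits.

**Contributions.**

- **Finite identification without nondegeneracy.** On every instance, exact PG changes its support only exponentially many times and settles within doubly exponential time. Its limit is rational and exactly computable (Theorem 2.1).
- **A matching lower bound.** Some metric instances need doubly exponentially many iterations to come within $1/(10n)$ of the limit. This holds for all admissible step sizes, for a neighborhood of the product coupling, and for inexact projections (Theorem 2.2).
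- **Unconditional intractability.** On the same class of instances, one entry of $\Pi^\infty$ encodes the outcome of an arbitrary exponential-time computation (Theorem 2.2).

### 1.1 Related Work

**Convergence and identification.** Whole-sequence convergence of descent methods is usually proved through the KL property [2]. For quadratic programs, Luo and Tseng [13] obtained an eventual linear rate, without a bound on when it begins. Classical finite identification of the active constraints assumes nondegeneracy [5]. Without it, the active set is known to lie eventually between two fixed sets [8]. We show that it becomes constant. Our length estimate is a quantitative Łojasiewicz argument. Applying such an argument to the normalized trajectory is an idea from the proof of Thom's gradient conjecture [11].

**Complexity of gradient methods.** Finding *some* KKT point is CLS-complete [9], even for box-constrained quadratic programs [10]. It is PPAD-complete when only a circuit for the gradient is given [20]. For the outcome of a *specified* dynamics, the closest results that we know reach polynomial space. They concern discrete local search [15], symmetric Hopfield networks [18] and online gradient descent [6]. Du et al. [7] showed that gradient descent on a smooth function can need exponential time to pass a chain of saddle points. We know of no earlier doubly exponential bound or EXP-hardness result for PG.

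Our construction borrows several ideas. The compounding of delays at successive saddles is from [7], and driving a symmetric network by a clock is from [18]. The encoding of a circuit by geometrically weighted quadratic penalties, whose KKT conditions perform backpropagation, is from [10]. We use the stack encoding of [17]. Our registers behave like the piecewise-constant-derivative systems of [1], in logarithmic coordinates.

**Notation.** We write $x_+=\max(x,0)$ and $x_-=(-x)_+$, entrywise. Unmarked norms are Euclidean or Frobenius, $J$ is the all-ones matrix, and $\mathrm{Proj}$ is Euclidean projection. The *compression* of a matrix $M$ to a subspace $L$ is $\mathrm{Proj}_LM|_L$. EXP is the class of languages decidable in time $2^{\mathrm{poly}}$.

## 2 The Convergence Time and the Limit of Projected Gradient

Put $\mathcal A\Pi:=[\Pi1_m;\Pi^\top1_n]$ and $r:=[a;b]$. The method of [12] is as follows.

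> **Algorithm 1 (iPG).** Choose $\gamma>L_f$, $\Pi^0\ge0$ and summable tolerances $\varepsilon_k\ge0$. For $k=0,1,\dots$, set
> $$\Pi^{k+1}=\big(\mathcal A^*y^{k+1}+\Pi^k-\gamma^{-1}\nabla f(\Pi^k)\big)_+,$$
> where $y^{k+1}$ is any vector for which $\|\mathcal A\Pi^{k+1}-r\|\le\varepsilon_k/(1+\|y^{k+1}\|)$.

Let $\Pi^{k,*}:=\mathrm{Proj}_{\mathcal U(a,b)}(\Pi^k-\gamma^{-1}\nabla f(\Pi^k))$. We use two results of [12]. First, by its Proposition 2.1 and the proof given there,
$$
\|\Pi^{k+1}-\Pi^{k,*}\|\le\omega\varepsilon_k,
\tag{2.1}
$$
where $\omega$ is the largest norm of the pseudoinverse of a column submatrix of $\mathcal A$. Second, by its Theorem 2.2, the iterates converge to a stationary plan $\Pi^\infty$ whenever $\varepsilon_k=O(2^{-k})$. The case $\varepsilon_k\equiv0$ is *exact PG*.

We begin with the upper bound. All proofs are in the appendices.

**Theorem 2.1.** *There is a polynomial $p$ with the following property. Run exact PG on rational data $(C_{\mathcal X},C_{\mathcal Y},a,b,\gamma,\Pi^0)$ of total bit length $N$, with $\gamma>L_f$.*

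1. **(Few support changes)** *The support of $\Pi^k$ changes at most $2^{p(N)}$ times.*
2. **(Finite identification)** *The support is constant for $k\ge T:=2^{2^{p(N)}}$.*
3. **(Explicit rate and exact limit)** *For all $k\ge0$, $\|\Pi^{T+k}-\Pi^\infty\|\le2(1-2^{-p(N)})^k$. The limit is rational and can be computed exactly in time $2^{2^{\mathrm{poly}(N)}}$.*

The proof applies to any quadratic objective on any polytope $\{x\ge0:Ax=r\}$, with the diameter in place of the factor 2. It therefore covers boxes, through $x\mapsto(x,1-x)$.

The second exponential appears because the wait for the next support change may be proportional to all the time already elapsed. The next proposition shows that this really happens, and that the waiting times can carry a computation.

**Proposition 2.1 (A quadratic program that computes in exponential time).** *Let $\mathcal L\in\mathrm{EXP}$. From a word $w$ one can compute in polynomial time a rational quadratic $\Phi$ on $[0,1]^d$, a distinguished coordinate $\tau$ and a rational $\zeta\in(0,1)$ with the following property. Suppose that $0<\eta\le1$ and*
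$$
x^0\in[\tfrac25,\tfrac35]^d,\qquad
x^{k+1}=\mathrm{Proj}_{[0,1]^d}\big(x^k-\eta(\nabla\Phi(x^k)+e^k)\big),\qquad
\|e^k\|\le2^{-k}\zeta .
\tag{2.2}
$$
*Then $\tau^k\le7/8$ for all $k\le2^{2^{|w|}}$. If $w\notin\mathcal L$, this holds for all $k$. If $w\in\mathcal L$, then $\tau^k=1$ for all large $k$.*

Problem (1.1) has no linear term, and the metric axioms constrain its Hessian. It can nevertheless reproduce the PG dynamics of every box-constrained quadratic program.

**Proposition 2.2 (Embedding into GWOT).** *Given a rational quadratic $\Phi$ on $[0,1]^d$ and a rational $\zeta\in(0,1)$, one can compute in polynomial time two rational metrics on $n$ points, matrix positions $\iota_1,\dots,\iota_d$ and a rational $\bar\varepsilon>0$ with the following property. Run Algorithm 1 with $a=b=1_n/n$ and*
$$
\gamma>L_f,\qquad
\Pi^0\in\mathcal U(a,b),\quad\|\Pi^0-ab^\top\|\le\tfrac14\|ab^\top\|,\qquad
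\varepsilon_k\le2^{-k}\bar\varepsilon/\gamma .
\tag{2.3}
$$
*Then, for some $k_0$, the vectors with coordinates $x^k_i:=1-n\Pi^{k_0+k,*}_{\iota_i}$ satisfy (2.2) for some $\eta\in(0,1]$.*

Together the two propositions give the main result.

**Theorem 2.2.** *Let $\mathcal L\in\mathrm{EXP}$. From a word $w$ one can compute in polynomial time two rational metrics on $n$ points, a position $\iota$ and a rational $\bar\varepsilon>0$ such that every run of Algorithm 1 with uniform marginals satisfying (2.3) has the following properties.*

1. **(The limit decides $\mathcal L$)** *If $w\in\mathcal L$, then $\Pi^\infty_\iota=0$. Otherwise $\Pi^\infty_\iota\ge1/(8n)$.*
2. **(Doubly exponential delay)** *If $w\in\mathcal L$, then $\|\Pi^k-\Pi^\infty\|>1/(10n)$ for some $k\ge2^{2^{|w|}}$.*

*Consequently, the following hold for exact PG started from the product coupling, on inputs of at most $N$ bits.*

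3. **(Worst-case convergence time)** *The number of iterations after which $\Pi^k$ stays within $1/(10n)$ of $\Pi^\infty$ is $2^{2^{N^{\Theta(1)}}}$ in the worst case.*
4. **(Intractability)** *Approximating a given entry of $\Pi^\infty$ within $1/(20n)$ is EXP-hard. For some $c>0$, no deterministic algorithm does so in time $O(2^{N^c})$.*

**Remark 2.1 (Other tolerances).** An exact projection passes the residual test for every tolerance. So no choice of $\{\varepsilon_k\}$ gives Algorithm 1 a guarantee better than doubly exponential.

**Remark 2.2 (Some stationary plan versus the limit).** Appendix C also shows that every stationary plan of the embedded instance yields a KKT point of $\Phi$. By [10], finding any stationary plan of GWOT is therefore CLS-hard. That task would take polynomial time if $\mathrm P=\mathrm{NP}$, since a stationary plan of polynomial bit length exists and can be verified. Finding the plan that PG selects would remain intractable even then.

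## 3 Conclusions

The worst-case convergence time of exact PG for GWOT is doubly exponential. Its limit is rational and computable, but provably not in polynomial time. The hard instances are degenerate by design and need very high precision, so they do not conflict with the good practical performance reported in [12]. They show what a general convergence theorem can and cannot promise.

Three questions remain. Theorem 2.1 concerns exact projections only, and we do not know an analogue for specific inner solvers. We do not know whether hardness holds for every inner solver under polynomially decaying tolerances. Finally, the complexity of the limit is located only between exponential and doubly exponential time.

## References

[1] E. Asarin, O. Maler, A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.*, 1995.

[2] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.

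[3] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[4] J. Breitung, T. Gervens, J. Pörzgen. Graph distortion distances, Gromov–Hausdorff and the hardness of Gromov–Wasserstein. arXiv:2610.16926.

[5] J. V. Burke, J. J. Moré. On the identification of active constraints. *SIAM J. Numer. Anal.*, 1988.

[6] V. Chatziafratis, T. Roughgarden, J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

[7] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[8] J. Fadili, J. Malick, G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM J. Optim.*, 2018.

[9] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 2023.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

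[11] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.

[12] L. Liang, L. Yang. A provably convergent and practical algorithm for Gromov–Wasserstein optimal transport. arXiv:2605.04175.

[13] Z.-Q. Luo, P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM J. Optim.*, 1992.

[14] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

[15] C. H. Papadimitriou, A. A. Schäffer, M. Yannakakis. On the complexity of local search. *STOC*, 1990.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.*, 1995.

[18] J. Šíma, P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Comput.*, 2003.

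[19] Y. S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov–Wasserstein problem. arXiv:2611.00479.

[20] *The true complexity of gradient descent*. arXiv:2612.45146.

## A Proof of Theorem 2.1

Let $U=\{x\in\mathbb R^d_+:Ax=r\}$ be a polytope, let $f$ be a quadratic with Hessian $H$, and let $\gamma>\|H\|_2$. Put
$$
z(x):=x-\gamma^{-1}\nabla f(x),\qquad x_{k+1}=\mathrm{Proj}_U\,z(x_k),\qquad M:=I-H/\gamma .
$$
We consider only times $k\ge1$, so that $x_k\in U$.

Call a rational matrix, point or subspace *small* if it has a description of $\mathrm{poly}(N)$ bits. The letter $B$ denotes a bound of the form $2^{\mathrm{poly}(N)}$. It may grow from line to line but never depends on $k$. We use these standard facts [3, 16].

- Kernels and pseudoinverses of small matrices are small, and their nonzero singular values are at least $1/B$.
- Distinct eigenvalues of a small symmetric matrix differ by at least $1/B$.
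- A solvable small system of weak and strict linear inequalities has a small solution.
- An unsolvable small system of linear equations has residual at least $1/B$ everywhere.

In particular, $B^{-1}I\preceq M\preceq2I$.

**Lemma A.1 (Path lengths).**

(a) *We have $\sum_{k\ge1}\|x_{k+1}-x_k\|\le B$.*

(b) *Let $K=\{w\in L:w_D\ge0\}$, where $L$ is a small subspace and $D$ is a set of coordinates. Let $0\ne w_0\in K$ and $w_{k+1}=\mathrm{Proj}_K(Mw_k)$. Then $1/B\le\|w_{k+1}\|/\|w_k\|\le2$, and the vectors $u_k:=w_k/\|w_k\|$ satisfy $\sum_k\|u_{k+1}-u_k\|\le B$.*

*Proof.* Let $s_k$ denote the step length in either case. We will find numbers $v_k\in[-B,B]$ and a set $\Lambda$ of at most $B$ reals such that
$$
v_{k+1}-v_k\ge s_k^2/B,\qquad \mathrm{dist}(v_{k+1},\Lambda)\le Bs_k^2 .
\tag{A.1}
$$
This suffices. The intervals $[v_{k+1}-s_k^2/B,\,v_{k+1}]$ have disjoint interiors, and the integral of $\mathrm{dist}(\cdot,\Lambda)^{-1/2}$ over the $k$th one is at least $s_k/\sqrt{2B^3}$. Its integral over $[-B,B]$ is at most $4|\Lambda|\sqrt{2B}$.

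(a) Take $v_k=-f(x_k)$. The usual descent inequality gives $v_{k+1}-v_k\ge\gamma s_k^2/2$. Let $E$ be the affine space of solutions of $Ax=r$ that vanish outside the support of $x_{k+1}$. Then $x_{k+1}=\mathrm{Proj}_E\,z(x_k)$, so the gradient of $f|_E$ at $x_{k+1}$ has norm at most $2\gamma s_k$.

If $f|_E$ has a critical point, its unique critical value is within $Bs_k^2$ of $f(x_{k+1})$. Otherwise its gradient has norm at least $1/B$ everywhere, so $s_k\ge1/B$. Thus (A.1) holds when $\Lambda$ consists of $0$ and the negatives of these at most $2^d$ critical values.

(b) The norm of $\mathrm{Proj}_K(Mu_k)$ is the maximum of $\langle Mu_k,\cdot\rangle$ over unit vectors of $K$, and $u_{k+1}$ attains it. This gives the bounds on the ratio. With $v_k=\langle Mu_k,u_k\rangle$ and $\Delta=u_{k+1}-u_k$, it also gives
$$
v_{k+1}-v_k=2\langle Mu_k,\Delta\rangle+\langle M\Delta,\Delta\rangle\ge s_k^2/B .
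$$
Let $M'$ be the compression of $M$ to the span of the smallest face of $K$ containing $u_{k+1}$. The projection of $Mu_k$ onto this span is a multiple of $u_{k+1}$. Since the Rayleigh quotient minimizes the eigenvalue residual, $\|M'u_{k+1}-v_{k+1}u_{k+1}\|\le2s_k$.

If $v_{k+1}$ is not an eigenvalue of $M'$, it lies between consecutive eigenvalues $\lambda<\lambda'$. From $(M'-\lambda I)(M'-\lambda'I)\succeq0$ we get $(v_{k+1}-\lambda)(\lambda'-v_{k+1})\le4s_k^2$. As $\lambda'-\lambda\ge1/B$, (A.1) holds with $\Lambda$ the set of eigenvalues of all such compressions. ∎

**Lemma A.2 (When all constraints switch).** *Let $P=\{x\in E:x_D\ge0\}$, where $E$ is a small affine space and $D\ne\emptyset$. Let $\{z_t\}$ be a set of points of norm at most $B$ and of diameter at most $\delta$, and put $y_t=\mathrm{Proj}_Pz_t$. Suppose that each coordinate in $D$ is zero in some $y_t$ and positive in another. Then, for all $t$,*
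$$
\|(y_t)_D\|+\|\mathrm{Proj}_Ez_t-y_t\|\le B\delta .
$$

*Proof.* The points $y_t$ are within $\delta$ of each other, so $0\le(y_t)_i\le\delta$ for $i\in D$. The vector $\nu_t:=\mathrm{Proj}_Ez_t-y_t$ is parallel to $E$ and normal to $P$ at $y_t$. Also $\|\nu_t-\nu_{t'}\|\le2\delta$.

For $i\in D$, choose $t(i)$ with $(y_{t(i)})_i>0$. The smallest face containing $y_{t(i)}$ has a small point $p^i$ with $p^i_i>0$, and $\langle\nu_{t(i)},p^i-y_{t(i)}\rangle=0$. Hence the average $p$ of the points $p^i$ satisfies $|\langle\nu_t,p-y_t\rangle|\le B\delta$, and $p_i\ge1/B$ for all $i\in D$. If $\nu_t\ne0$, then $p+\nu_t/(B\|\nu_t\|)\in P$. Normality now gives $\|\nu_t\|/B\le-\langle\nu_t,p-y_t\rangle\le B\delta$. ∎

**Proof of Theorem 2.1.**

**Statement 1.** The *rank* of a finite interval of times is the number of coordinates that take both zero and positive values in it. Let $S_j$ be the supremum of the number of support changes in an interval of rank at most $j$. Clearly $S_0=0$. We prove $S_j\le B(S_{j-1}+1)$ with $B$ independent of $j$. This gives $S_d\le(2B)^d=2^{\mathrm{poly}(N)}$.

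Fix an interval $\mathcal I$ of rank $j\ge1$. Let $D$ be the set of its $j$ switching coordinates, and let $Z$ be the set of coordinates that vanish throughout $\mathcal I$. Put
$$
E=\{x:Ax=r,\ x_Z=0\},\qquad P=\{x\in E:x_D\ge0\},
$$
and let $L$ be the direction space of $E$. The remaining coordinates are positive throughout $\mathcal I$. Therefore $x_{k+1}=\mathrm{Proj}_P\,z(x_k)$ whenever $k,k+1\in\mathcal I$.

Split $\mathcal I$ greedily, from left to right, into maximal intervals $\mathcal I_1,\dots,\mathcal I_q$ of rank less than $j$. It suffices to show $q\le B$. For $1<i<q$, every coordinate in $D$ switches in $\mathcal J_i:=\mathcal I_i\cup\{\min\mathcal I_{i+1}\}$. Call the steps from time $\min\mathcal J_i-1$ to time $\max\mathcal J_i$ the $i$th *window*. Each step belongs to at most two windows. Consider the linear system
$$
x\in E,\qquad x_D=0,\qquad \mathrm{Proj}_L\nabla f(x)=0 .
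\tag{A.2}
$$

*Case 1: (A.2) has no solution.* Let $\delta$ be the length of the path $(x_k)$ in the $i$th window. Apply Lemma A.2 to the points $z(x_{k-1})$ with $k\in\mathcal J_i$. Since
$$
\mathrm{Proj}_E\,z(x_{k-1})-x_k=x_{k-1}-x_k-\gamma^{-1}\mathrm{Proj}_L\nabla f(x_{k-1}),
$$
the point $x_k$ solves (A.2) with residual at most $B\delta$. Hence $\delta\ge1/B$, and Lemma A.1(a) gives $q\le B$.

*Case 2: (A.2) has a solution $x^\circ$.* Let $\bar M$ be the compression of $M$ to $L$. On $\mathcal I$, the vectors $x_k-x^\circ$ evolve by applying $\bar M$ and projecting onto the cone $\{w\in L:w_D\ge0\}$. Define
$$
V=\{w\in L:(\bar M^lw)_D=0\text{ for }0\le l<d\},\qquad L'=L\cap V^\perp .
$$
Both subspaces are small and $\bar M$-invariant. The cone is the orthogonal sum of $V$ and $K:=\{w\in L':w_D\ge0\}$. So $w_k:=\mathrm{Proj}_{L'}(x_k-x^\circ)$ satisfies
$$
w_{k+1}=\mathrm{Proj}_K(Mw_k),\qquad (w_k)_D=(x_k)_D .
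$$
The first $w_k$ in $\mathcal I$ is nonzero, since otherwise no coordinate would switch. Thus Lemma A.1(b) applies.

Let $\delta$ be the length of the normalized path $(u_k)$ in the $i$th window. Apply Lemma A.2 to $K$ and the points $\bar Mu_{k-1}$ with $k\in\mathcal J_i$. It gives $\|(u_k)_D\|\le B\delta$ and $\|\bar Mu_k-\lambda u_k\|\le B\delta$ for some $\lambda\in[1/B,2]$. Consequently $\|(\bar M^lu_k)_D\|\le B\delta$ for all $l<d$. The map $w\mapsto((\bar M^lw)_D)_{l<d}$ is small and injective on $L'$, and $\|u_k\|=1$. Hence $\delta\ge1/B$, and again $q\le B$.

**Statement 2.** Suppose that $x_t$ has support $S$. We claim that if the support remains $S$ for $B(t+1)$ further steps, it remains $S$ forever. Consecutive change times then satisfy $t'\le B(t+1)$, and Statement 1 finishes the proof.

Let $E=\{x:Ax=r,\ x_{S^c}=0\}$, with direction space $L$, and put $\Psi(x)=\mathrm{Proj}_E\,z(x)$. The successor of $x$ has support $S$ exactly when $\Psi(x)_S>0$ and $z(x)-\Psi(x)$ lies in the normal cone of the corresponding face. In that case the successor is $\Psi(x)$. Testing normality against the vertices of $U$ expresses these requirements as sign conditions on small affine functions $g(x)$.

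Put $y_k=\Psi^k(x_t)$, and let $\bar M$ be the compression of $M$ to $L$. Since $y_{k+1}-y_k=\bar M^k(y_1-y_0)$,
$$
g(y_k)=\alpha+\beta k+\sum_{\lambda\ne1}c_\lambda\lambda^k,
\tag{A.3}
$$
where $\lambda$ runs over the distinct eigenvalues of $\bar M$. These are positive, and they are $1/B$-separated from each other and from $1$. All coefficients in (A.3) have modulus at most $B$.

We next bound the nonzero coefficients from below.

- The coefficient $\beta$ depends only on the projection of $\nabla f(x_t)$ onto $\ker(I-\bar M)$. This projection is the same at every point of $E$. So $\beta$ is a small rational number, and $\beta=0$ or $|\beta|\ge1/B$.
- The point $x_t$ results from $t$ small affine maps, so it has $(t+1)\,\mathrm{poly}(N)$ bits. The same is true of the rational number $\alpha=g\big(y_0+(I-\bar M)^\dagger(y_1-y_0)\big)$.
- Let $\mu$ be the minimal polynomial of $\bar M$, and let $\mu_\lambda(s)=\mu(s)/(s-\lambda)$. The spectral projector for $\lambda$ is $\mu_\lambda(\bar M)/\mu'(\lambda)$. Hence $(\lambda-1)\mu'(\lambda)c_\lambda$ is a rational polynomial in $\lambda$, of degree less than $d$ and with $(t+1)\,\mathrm{poly}(N)$ bits. If it is nonzero, its modulus is at least $B^{-(t+1)}$, as one sees by multiplying it by its algebraic conjugates.

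It follows that for $k\ge B(t+1)$ the asymptotically largest nonzero term of (A.3), if there is one, exceeds all the others together. So the sign of every $g(y_k)$ is constant from then on, which proves the claim.

**Statement 3.** Take $t=T$ above, so that $y_k=x_{T+k}$. This sequence is bounded, so $y_1-y_0$ has components only for eigenvalues $\lambda<1$. These satisfy $\lambda\le1-1/B$. Therefore the limit is the rational point $y_\infty=y_0+(I-\bar M)^\dagger(y_1-y_0)$, and $\|y_k-y_\infty\|\le(1-1/B)^k\|y_0-y_\infty\|$. It is computed by performing $T+1$ exact projections and evaluating this formula. ∎

## B Proof of Proposition 2.1

The coordinate $\tau$ is a clock that moves from left to right through exponentially many instructions. A register stores a number $t$ as a coordinate $u=e^{-t}$. Each instruction makes every $u$ decay, stay level or grow, and it stops the clock until one chosen $u$ has grown to order one.

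### B.1 A register program

Fix $\kappa\in[1,2]$. An *instruction* names a *source* register $i$ and assigns one of three modes to each register. Its ideal effect on the nonnegative register values is
$$
t_j\mapsto t_j+\kappa t_i\ \ (\textit{fill}),\qquad
t_j\mapsto t_j\ \ (\textit{hold}),\qquad
t_j\mapsto(t_j-t_i)_+\ \ (\textit{drain}).
$$
The source is always drained. This map is 3-Lipschitz in the maximum norm. In an *execution with error $c$*, each instruction returns nonnegative values within $c$ of its ideal result.

**Lemma B.1.** *Fix $\mathcal L\in\mathrm{EXP}$ and $c\ge1$. There are a finite set of registers, a subset $\mathcal V$ containing two registers $\mathrm{acc}$ and $\mathrm{rej}$, and a constant $c_1$ with the following property. For each word $w$ there is a list of $2^{\mathrm{poly}(|w|)}$ instructions, each computable in polynomial time from $w$ and its index. For every $\kappa\in[1,2]$, every execution of the list with error $c$ that starts from values at least $c_1$ on $\mathcal V$ and at most $c$ elsewhere ends with*
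$$
t_{\rm acc}-t_{\rm rej}\ge\Gamma\ \text{ if }w\in\mathcal L,\qquad
t_{\rm rej}-t_{\rm acc}\ge\Gamma\ \text{ if }w\notin\mathcal L,\qquad
\Gamma:=10c\cdot2^{2^{|w|}} .
$$

*Proof.* A *layer* is a map $v\mapsto(Wv)_+$ with $W\in\{0,\pm1\}^{\nu\times\nu}$, where $\nu\ge3$ is a constant. Use registers $v_j,P_j,N_j$ for $j\le\nu$, and let $\mathcal V=\{v_j\}$. A layer is carried out by the following $3\nu$ instructions, in which unmentioned registers are held.

1. For each $i$, with source $v_i$, fill those $P_j$ with $W_{ji}=1$ and those $N_j$ with $W_{ji}=-1$.
2. For each $j$, with source $N_j$, drain $P_j$.
3. For each $j$, with source $P_j$, fill $v_j$.

If $P=N=0$ initially, the ideal effect is $v\mapsto\kappa^2(Wv)_+$, and again $P=N=0$. With errors, every layer ends with $P_j,N_j\le3\nu c$, because these registers were emptied and then held. So $R$ instructions, starting at the beginning of a layer, end within $4\nu c\,3^R$ of the ideal run from the same $v$ and $P=N=0$. Put $c_1=4\nu c\,3^{3\nu}$.

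Take a machine with two binary stacks that decides $\mathcal L$ in time $2^{\mathrm{poly}}$ and has absorbing halting states. As in [17], encode its state by an indicator vector and a stack $b_1b_2\dots$ by $s=\sum_i(2b_i+1)4^{-i}$. Put $\mathrm{sat}(x)=x_+-(x-1)_+$. The top bit is $\mathrm{sat}(4s-2)$, and nonemptiness is $\mathrm{sat}(4s)$. Pushing or popping a known bit is affine. A bit $b$ selects a number $x\in[0,1]$ through $(x+b-1)_+$. Thus one machine step is a fixed feedforward network with activation $x\mapsto x_+$ and rational weights.

Carry the constant $1$ as an extra coordinate, arrange the network in levels, and clear denominators level by level. Then replace each coordinate by enough identical copies to make all weights $0$ or $\pm1$. A machine step becomes a fixed sequence of layers that maps a multiple of one encoding to an at least equal multiple of the next. The same applies to pushing an input bit.

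The main program writes $v_1$ times the initial encoding with empty stacks, pushes $w$, and runs the machine. Let $R$ be its number of instructions. In the ideal run, one of the two halting-state registers ends at $0$ and the other is at least the initial $v_1$.

Precede the main program by $R_0$ layers with $W=J$. Each of these at least doubles $\min_jv_j$, because $\nu\min_jv_j-c_1\ge2\min_jv_j$. It suffices to choose $R_0=2^{\mathrm{poly}(|w|)}$ with $2^{R_0}\ge\Gamma+8\nu c\,3^R$. ∎

### B.2 The schedule

Apply Lemma B.1 with $c=6c_0$, where $c_0$ is the absolute constant of Lemma B.3 below. Fix a rational constant $\beta\in(0,1/100]$ with $1/(100\beta)\ge c_1+2c_0$.

Divide $[0,1]$ into $2^\ell$ equal *slots*, where $\ell=\mathrm{poly}(|w|)$ is large enough. The middle half of a slot is its *plateau*. Starting at $3/4$ and ending before $7/8$, assign to consecutive slots:

1. a *timer* slot, which fills $\mathcal V$ and has a special source $0$;
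2. the instructions of Lemma B.1;
3. an instruction with source $\mathrm{acc}$ that also drains $\mathrm{rej}$;
4. a *test* slot, which has source $\mathrm{rej}$ but holds every register.

Unmentioned registers are held. All other slots have no source.

We compute this schedule from $\tau$ by a polynomial-size network of gates. Put $\phi_0=\tau$ and
$$
\phi_l=(2\phi_{l-1}-1)_++(1-2\phi_{l-1})_+\qquad(1\le l\le\ell+1).
$$
In a slot with center $\tau_c$ we have $\phi_{\ell+1}=2^{\ell+1}|\tau-\tau_c|$. On a plateau, the numbers $2\phi_{l-1}-1$ with $l\le\ell$ have modulus at least $2^{-\ell-1}$, and their signs identify the slot. The expressions
$$
\Big(1-2\big(1-2^{\ell+2}(2\phi_{l-1}-1)\big)_+\Big)_+
$$
turn these signs into bits. NOR gates $(1-2b-2b')_+$ then compute the source and the modes. Finally, we add output gates of two kinds.

- *Switches.* For each register $i$ and $o\in\{1,2\}$, let $g_{io}=(5b_{io}-1)_+$. The bit $b_{i1}$ is $0$ exactly when $i$ is held, and $b_{i2}$ is $0$ exactly when $i$ is drained.
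- *Brakes.* For each possible source $i$, including $0$, let $\beta_i=(\beta-4F\phi_{\ell+1}-b_i)_+$. The bit $b_i$ is $0$ exactly when $i$ is the source.

Off the plateaus, the "bits" are merely nonnegative numbers. The constant $F\ge1$ is chosen below. Number the gates so that their values are $p_j=(z_j)_+$, with
$$
z_j=\alpha_j\tau+\alpha_j'+\sum_{i<j}a_{ji}p_i\qquad(1\le j\le G).
\tag{B.1}
$$
Write $p_j(\tau)$ and $z_j(\tau)$ for the values obtained by evaluating the network.

### B.3 The quadratic

Each register has four variables $u,h_1,h_2,s\in[0,1]$. We call $h_1,h_2$ its *helpers* and $s$ its *sensor*. The timer has one sensor $s_0$. Let $\xi$ collect all these variables and $\tau$.

Each gate has two variables $p_j,q_j$, and $z_j$ now denotes the affine expression (B.1). For a small rational $\theta>0$, the corresponding coordinates of the box are $y=(\theta^jp_j,\theta^jq_j)_{j\le G}\in[0,1]^{2G}$. Define
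$$
\Phi=\sum_{j=1}^G\theta^{2j}\Big[\tfrac12(p_j-q_j-z_j)^2+p_jq_j\Big]+\theta^{2G+2}V,
$$
$$
\begin{aligned}
V={}&-F\tau-\beta s_0+\beta_0(1-s_0)\\
&+\sum_{i}\Big[\tfrac12(u_i^2+h_{i1}^2+h_{i2}^2)-u_i(h_{i1}+2h_{i2})+\tfrac18s_i(\tfrac12-u_i)
+g_{i1}h_{i1}+g_{i2}h_{i2}+\beta_i(1-s_i)\Big].
\end{aligned}
$$
Here $g_{io}$ and $\beta_i$ stand for the variables $p_j$ of the corresponding gates. Put $L_j=\partial V/\partial p_j\in[0,1]$.

For numbers $\chi_j\in[0,1]$, consider the backward recursion
$$
\rho_j=\chi_j\Big(L_j+\sum_{l>j}a_{lj}\rho_l\Big).
\tag{B.2}
$$
If $\rho_j=0$ at all brakes, then $|\sum_j\alpha_j\rho_j|\le\Theta$ for an integer $\Theta=2^{\mathrm{poly}(|w|)}$ that does not depend on $F$. Set $F=\Theta+101$.

In this subsection $O(\cdot)$ hides factors $2^{\mathrm{poly}(|w|)}$ that are independent of $\theta$ and $\eta$. We choose $\theta=2^{-\mathrm{poly}(|w|)}$ small enough compared with these factors, and put
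$$
\zeta=\theta^{2G+3},\qquad \delta=\eta\,\theta^{2G+2}.
$$
One *unit of time* means $1/\delta$ iterations. A variable has *velocity* $v$ in an iteration if $\delta v$ is added to it before it is clipped to $[0,1]$.

**Lemma B.2 (The clock).** *There is an iteration $k_1$ up to which all coordinates of $\xi$ stay in $[3/8,5/8]$, and after which the following hold.*

(a) *We have $p_j=p_j(\tau)+O(\theta)$. A switch that should vanish on a plateau is exactly zero once $\tau$ has been on that plateau for one unit of time.*

(b) *The velocity of $\tau$ is $O(1)$. It is at least $100$, unless $4F\phi_{\ell+1}(\tau)\le2\beta$ and the current slot has a source $i$ with $s_i<1$.*

(c) *Suppose that the slot has source $i$ with $s_i\le3/4$, that $\tau<\tau_c$, and that $\beta/4\le4F\phi_{\ell+1}(\tau)\le3\beta/4$. Then the velocity of $\tau$ is negative.*

*Proof.* The $j$th bracket in $\Phi$ equals $\frac12p_j^2+\frac12q_j^2-(p_j-q_j)z_j+\frac12z_j^2$. Hence $\Phi$ is $\frac12\|y\|^2$ plus a quadratic in $(y,\xi)$ whose coefficients are $O(\theta)$. For fixed $\xi$, it has a unique minimizer $y^*(\xi)=O(\theta)$ in the box, and $y^*$ is $O(\theta)$-Lipschitz.

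The upper bounds are inactive at $y^*$. With $r_j=z_j-p_j+q_j$, the optimality conditions are
$$
q_j=(z_j)_-,\qquad p_j=(z_j-R_j)_+,\qquad
R_j:=\theta^{2G+2-2j}L_j+\sum_{l>j}\theta^{2l-2j}a_{lj}r_l .
$$
Thus $r_j=(z_j)_+-(z_j-R_j)_+=\chi_jR_j$ for some $\chi_j\in[0,1]$. If $|z_j|>|R_j|$, we may take $\chi_j=\mathbf 1\{z_j>0\}$. The numbers $\rho_j=\theta^{2j-2G-2}r_j$ satisfy (B.2), so they are $O(1)$. It follows that $R_j=O(\theta^2)$ and $z_j=z_j(\tau)+O(\theta^2)$, and that at $y^*$
$$
-\partial_\tau\Phi=\theta^{2G+2}\Big(F-\sum_j\alpha_j\rho_j\Big),\qquad
\nabla_\xi\Phi=O(\theta^{2G+2}).
\tag{B.3}
$$

Now let $D_k=\|y^k-y^*(\xi^k)\|$. By (B.3), $\|\xi^{k+1}-\xi^k\|\le\eta\,O(\theta^{2G+2}+\theta D_k)$. The error-free $y$-update contracts towards $y^*(\xi^k)$ by the factor $1-\eta/2$. Therefore
$$
D_{k+1}\le(1-\eta/2)D_k+\eta\zeta+O(\theta)\|\xi^{k+1}-\xi^k\|
\le(1-\eta/4)D_k+\eta\,O(\theta^{2G+3}).
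$$
So $D_k=O(\theta^{2G+3})$ from $k_1:=\lceil4\eta^{-1}(2G+3)\log(1/\theta)\rceil$ on. Summing the bound on the steps shows that $\xi$ moves by $O(\theta)$ before $k_1$. After $k_1$, we have $p_j=p_j(\tau)+O(\theta)$, and the velocity of $\tau$ is $F-\sum_j\alpha_j\rho_j+O(\theta)$.

If a switch has $z_j(\tau)=-1$, the derivative of $\Phi$ in the coordinate $\theta^jp_j$ is at least $\theta^j/2$. So $p_j$ falls by at least $\eta/4$ per iteration until it is zero, and it stays zero. This proves (a).

Outside the exceptional case of (b), each brake has either $z_j(\tau)\le-\beta$, so that $\chi_j=0$, or $L_j=0$. Hence $\rho_j=0$ at all brakes, and the choice of $F$ gives (b).

In the situation of (c), every $|z_j(\tau)|$ is at least $\beta/(16F)$. So (B.2) is the chain rule. The switches are locally constant, and therefore
$$
\sum_j\alpha_j\rho_j=\sum_jL_jp_j'(\tau)=(1-s_i)\,2^{\ell+1}\cdot4F\ge2F .
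$$
This proves (c). ∎

A step of $\tau$ has size $O(\delta)$, so it cannot jump over any of the intervals in the lemma. Hence $\tau$ visits the plateaus in order and leaves each one only to the right. It cannot leave a plateau with source $i$ unless $s_i>3/4$ at some moment of its stay.

### B.4 The registers

From here on, constants are absolute. The variables of a register have velocities
$$
\dot u=-u+h_1+2h_2+\tfrac18s,\qquad
\dot h_o=-h_o+o\,u-g_o,\qquad
\dot s=\tfrac18(u-\tfrac12)+\beta_i,
\tag{B.4}
$$
each up to an error of at most $2^{-k}\theta$. After $k_1$ we have $g_o\ge0$ and $0\le\beta_i\le1/80$. The *value* of the register is $t=-\log u$. Put
$$
\kappa=\frac{-\log(1-\delta)}{\log(1+\delta)}\in[1,2].
$$

**Lemma B.3.** *There is an absolute constant $c_0\ge1$ such that the following hold after $k_1$.*

(a) *The value $t$ changes by at most $c_0\delta$ per iteration, and $s=0$ whenever $t>c_0$.*

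(b) *Suppose that $\tau$ stays on one plateau for $k'$ iterations. Let $t$ be the initial value, and put $\Lambda=k'\log(1+\delta)$. The final value is within $c_0$ of $t+\kappa\Lambda$, $t$ or $(t-\Lambda)_+$, according as the mode is fill, hold or drain.*

(c) *In drain mode, $u=s=1$ whenever $\Lambda\ge t+c_0$.*

*Proof.* By induction, $u^{k+1}\ge(1-2\delta)u^k$ and $u^k\ge\frac14(3/4)^k$. So the errors in (B.4) are at most $4\theta(2/3)^ku^k$. These relative errors are summable, and they change each multiplicative estimate below by a bounded factor only.

The inequalities $h_o\le2u$ hold at $k_1$ and persist. Indeed, before clipping and apart from errors, the new value of $2u-h_o$ is at least
$$
(1-\delta)(2u-h_o)+\delta o(2h_o-u).
$$
This is at least $\delta u$, as one checks separately for $h_o\ge u$ and $h_o<u$. That margin absorbs the errors, and clipping preserves $h_o\le2u$.

If $u\le1/4$, then $\dot s\le-1/64$. So $s>0$ implies that $u>1/4$ at some moment of the last 65 units of time. Hence $s>0$ implies $u\ge c_*$ for an absolute constant $c_*>0$. By (B.4), $|\dot u|$ is then at most a constant times $u$. This proves (a).

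By (a), we may ignore a bounded amount of time when proving (b). By Lemma B.2(a), each switch is then either exactly $0$ or at least $7/2$. In the second case its helper has velocity at most $-1$, so it reaches zero within one unit of time and stays there.

In fill mode both helpers vanish, so $\dot u\le-u+\frac18$, up to the errors. After bounded time $u\le1/4$, and after further bounded time $s=0$. From then on $u$ is multiplied by $1-\delta$ in each iteration, as required.

In hold mode ($o=1$) or drain mode ($o=2$), we have $g_o=0$ and the other helper vanishes. Once this has been so for a unit of time, (B.4) and (a) show that $h_o$ and $u$ are within a constant factor of each other. Put $\lambda=1+(o-1)\delta$.

- In each iteration, $\min(u,h_o)$ is multiplied by at least $\lambda$, subject to the cap at $1$. This gives the required lower bound on $u$.
- While $s=0$, $\max(u,h_o)$ is multiplied by at most $\lambda$. If $s>0$ at some moment, this nondecreasing upper estimate has already reached $c_*$. From then on $u\le1$ gives the same estimate, up to the factor $1/c_*$.

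This proves (b). In drain mode, the first estimate brings $u$ and $h_2$ above $3/4$ once $\Lambda-t$ exceeds a constant. Both then have velocity at least $1/4$, so they reach $1$ and stay there. After that $\dot s\ge1/20$, which proves (c). ∎

### B.5 Completing the proof

The clock reaches the timer plateau within one unit of time after $k_1$, so it arrives with $s_0\le0.7$. The velocity of $s_0$ lies in $[\beta/2,3\beta]$. Hence the clock leaves this plateau after a finite stay, with $\Lambda\ge1/(100\beta)$. By Lemma B.3, at the start of the next plateau the values are at least $c_1$ on $\mathcal V$ and at most $6c_0$ elsewhere.

Consider the plateau of an instruction with source $i$. The clock cannot leave before $s_i>0$, so Lemma B.3(a,b) gives $\Lambda\ge t_i-2c_0$. Lemmas B.3(c) and B.2(b) give $\Lambda\le t_i+c_0+1$. The passage to the next plateau takes less than one unit of time. So the instruction is executed with error at most $6c_0=c$, and Lemma B.1 applies.

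In particular, some value reaches $\Gamma$ while $\tau\le7/8$. By Lemma B.3(a), this takes more than $2^{2^{|w|}}$ iterations.

If $w\notin\mathcal L$, the clock enters the test plateau with $t_{\rm rej}\ge\Gamma-c$. This register is held, so its value stays above $c_0$ and its sensor stays at zero. The clock never leaves, and $\tau\le7/8$ forever.

If $w\in\mathcal L$, the instruction before the test has $\Lambda\ge t_{\rm acc}-2c_0\ge t_{\rm rej}+c_0$. It therefore ends with $u_{\rm rej}=s_{\rm rej}=1$. For the next $1/10$ unit of time we have $u_{\rm rej}\ge3/4$, so $s_{\rm rej}$ remains $1$. During this time the clock has velocity at least $100$ and passes the test slot. No later slot has a source, so $\tau$ reaches $1$ and stays there. ∎

## C Proof of Proposition 2.2

We use a form of the familiar finite-termination argument for sharp minima.

**Lemma C.1 (Landing on a face).** *Let $\mathcal F$ be a face of a polytope $U$, and let $\sigma$ be a linear isometry preserving $U$. Let $X_0\in U$ and $X_{k+1}=\mathrm{Proj}_U(X_k+\alpha(W_k+E_k))$, with $\alpha>0$. Suppose that, for some $\mu>0$ and all $k$, we have $\sigma W_k=W_k$, $\|E_k\|\le\varrho\le\mu/2$ and*
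$$
\langle W_k,\bar X-X\rangle\ge\mu\,\mathrm{dist}(X,\mathcal F)\qquad(X\in U,\ \bar X\in\mathcal F).
$$
*Then there is $k_*\ge1$ such that $X_k\in\mathcal F$ for all $k\ge k_*$, and*
$$
\|X_{k_*}-\sigma X_{k_*}\|\le\|X_0-\sigma X_0\|+2\varrho\big(\alpha+2\,\mathrm{diam}(U)/\mu\big).
$$

*Proof.* Put $D_k=\mathrm{dist}(X_k,\mathcal F)$ and $\bar X=\mathrm{Proj}_{\mathcal F}X_{k+1}$. The variational inequalities for the two projections give
$$
D_{k+1}^2+\alpha(\mu-\varrho)D_{k+1}\le\langle X_k-\bar X,X_{k+1}-\bar X\rangle\le D_kD_{k+1}.
$$
So $D_{k+1}\le(D_k-\alpha\mu/2)_+$, and we may take $k_*=1+\lfloor2\,\mathrm{diam}(U)/(\alpha\mu)\rfloor$. The projection commutes with $\sigma$ and is nonexpansive. Hence $\|X_k-\sigma X_k\|$ grows by at most $2\alpha\varrho$ per step. ∎

**The core.** On a $2\times2$ block the GWOT objective is always strictly concave. To obtain both signs of curvature, we represent each variable by an $8\times8$ block.

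Put $v_0=1$ and $v_i=2x_i-1$. Choose a rational $\lambda\in(0,1]$ such that
$$
\lambda\Phi(x)=\mathrm{const}+\sum_{i,j=0}^dQ_{ij}v_iv_j,
$$
with $Q$ symmetric and $|Q_{ij}|\le1$. Define $R_{ij}=-Q_{ij}/32$ for $i\ne j$, and $R_{ii}=-(6+Q_{ii})/20$. Put $D_i=\frac32+R_{ii}$.

The *core* consists of $m=8(d+1)$ points $(i,t)$, with $0\le i\le d$ and $t\in\mathbb Z_8$. Let $\chi=((-1)^t)_{t\in\mathbb Z_8}$, and define
$$
A=\tfrac32J+\tfrac12J_{d+1}\otimes\chi\chi^\top-2I,\qquad
A'=\tfrac32J+R\otimes\chi\chi^\top-\mathrm{diag}(D_i)\otimes I_8 .
$$
Both matrices have zero diagonal and off-diagonal entries in $[1,2]$.

Let $S$ be the cyclic shift, with $S_{t,t+1}=1$, and let $H=\mathrm{diag}(I,I+S,\dots,I+S)$. The doubly stochastic matrices supported in $H$ form a face $\mathcal F_2$. Its elements are the block-diagonal matrices $Y(x)$ with blocks $Y_0=I$ and $Y_i=x_iI+(1-x_i)S$, where $x\in[0,1]^d$. We have $Y_i\chi=Y_i^\top\chi=v_i\chi$ and $\|Y_i\|^2=4(1+v_i^2)$. Therefore
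$$
\langle AYA',Y\rangle=\mathrm{const}+32\,v^\top Rv+\sum_i(-4D_i-16R_{ii}+8D_i)v_i^2
=\mathrm{const}-\lambda\Phi(x).
\tag{C.1}
$$
Let $\iota_i$ be the position in row $(i,0)$ and column $(i,1)$, where $Y(x)$ has entry $1-x_i$.

**The two metrics.** Put $T=10^3m^3$ and $n=5(m+mT)$. Number the core points $1,\dots,m$. Add classes $Z_1,\dots,Z_m$ of $T$ points each, and a class $Z_0$ of $4n/5$ points. Give the points of $Z_q$ height $h=q$ and the core points height $h=m+1$. Let $C_1$ be the matrix with entries $|h_u-h_{u'}|$.

Let $C_2$ and $C_2'$ be symmetric with zero diagonal, and equal to $A$ and $A'$ on the core. Between a core point $p$ and a point of $Z_q$ with $q\ge1$, their entries are $1+\mathbf 1\{p=q\}$ and $1+H_{qp}$, respectively. All other off-diagonal entries are $1$. With $K=n^5$, set
$$
C_{\mathcal X}=KC_1+C_2,\qquad C_{\mathcal Y}=KC_1+C_2'.
$$
The matrices $C_2,C_2'$ are metrics, because their off-diagonal entries lie in $[1,2]$. Since $C_1$ is a pseudometric, $C_{\mathcal X}$ and $C_{\mathcal Y}$ are metrics.

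**The iteration.** Let $\bar\omega=2^{\mathrm{poly}(n)}$ be an integer bound for $\omega$, and put $\bar\varepsilon=\lambda\zeta/(16n\bar\omega)$. Let $X_0=n\Pi^0$, $X_{k+1}=n\Pi^{k,*}$ and $\alpha=2/\gamma$. Then $\alpha\|C_{\mathcal X}\|_2\|C_{\mathcal Y}\|_2<1$, so $\alpha<K^{-2}$. Write $\mathcal B_n$ for the set of doubly stochastic matrices. By (2.1) and (2.3),
$$
X_{k+1}=\mathrm{Proj}_{\mathcal B_n}\big(X_k+\alpha(C_{\mathcal X}X_kC_{\mathcal Y}+\tilde E_k)\big),\qquad
\|\tilde E_k\|\le2^{-k}\lambda\zeta/8 .
$$
Adding a constant to a row or a column does not affect this projection.

Let $\sigma$ permute rows by $(i,t)\mapsto(i,-t)$ and columns by $(i,t)\mapsto(i,1-t)$ for all $i\ge1$, fixing everything else. It preserves $H$ and sends $Y(x)$ to $Y(1-x)$. By (2.3), $\|X_0-\sigma X_0\|\le1/2$.

**Step 1: the heights are matched.** Let $\mathcal F_1$ be the face of plans that match only points of equal height. For $0\le q\le m$, let $s_q$ be the vector equal to $1$ where $h>q$ and to $-1$ elsewhere. Then $C_1=\frac12\sum_q(J-s_qs_q^\top)$. Up to row and column constants, $K^2C_1X_kC_1$ equals
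$$
W_k=\frac{K^2}4\sum_{q,q'}(s_q^\top X_ks_{q'})\,s_qs_{q'}^\top .
$$
This matrix is $\sigma$-invariant. Because $|Z_0|=4n/5$, every coefficient $s_q^\top X_ks_{q'}$ is at least $n/5\ge1$.

Each function $X\mapsto s_q^\top Xs_{q'}$ is maximized over $\mathcal B_n$ at every point of $\mathcal F_1$. If $X$ puts mass $e$ between unequal heights, the functions with $q=q'$ fall short of their maxima by at least $2e$ in total. Deleting this mass and refilling the diagonal blocks shows that $\mathrm{dist}(X,\mathcal F_1)\le2e$. So we may take $\mu=K^2/4$ in Lemma C.1.

The remaining terms of the gradient, together with $\tilde E_k$, have norm at most $\varrho=9Kn^3$. Since $\mathrm{diam}(\mathcal B_n)\le\sqrt{2n}$, there is a time at which $\|X_k-\sigma X_k\|\le0.6$ and from which the iterates stay in $\mathcal F_1$.

**Step 2: the core reaches $\mathcal F_2$.** From that time on, the projection coincides with the projection onto $\mathcal F_1$, which acts on each diagonal block separately. Let $Y$ be the core block. Up to row and column constants, the core block of $C_{\mathcal X}XC_{\mathcal Y}$ is $TH+AYA'$.

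Suppose that $Y\in\mathcal B_m$ has mass $e$ outside $H$. In a Birkhoff decomposition of $Y$, the permutations not supported in $H$ have total weight at most $e$. Replacing them by the identity shows that $\mathrm{dist}(Y,\mathcal F_2)\le e\sqrt{2m}$. Lemma C.1 therefore applies on $\mathcal B_m$, with $W_k=TH$, $\mu=T/\sqrt{2m}$ and $\varrho=5m^2$.

So there is a time at which $\|Y-\sigma Y\|\le0.7$ and from which the core block stays in $\mathcal F_2$. Since $\|Y(x)-\sigma Y(x)\|=4\|2x-1\|$, we have $x\in[2/5,3/5]^d$ at that time.

**Step 3: the dynamics on $\mathcal F_2$.** The matrices $\Delta_i=\partial Y/\partial x_i$ have norm $4$ and are orthogonal to each other and to $H$. By (C.1), $\langle AYA',\Delta_i\rangle=-\frac\lambda2\partial_i\Phi$. The update is thus
$$
x_i\leftarrow\mathrm{Proj}_{[0,1]}\Big(x_i-\frac{\alpha\lambda}{32}\Big(\partial_i\Phi(x)-\frac2\lambda\langle\tilde E_k,\Delta_i\rangle\Big)\Big).
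$$
This is (2.2), with $\eta=\alpha\lambda/32\le1$ and errors of norm at most $8\|\tilde E_k\|/\lambda\le2^{-k}\zeta$. ∎

The assumption on $\Pi^0$ was used only to locate the initial point $x$. Applying the three steps to the constant exact run at a stationary plan shows that its core block is $Y(x)$ for a KKT point $x$ of $\Phi$. This justifies Remark 2.2.

## D Proof of Theorem 2.2

Apply Proposition 2.2 to the pair $(\Phi,\zeta)$ of Proposition 2.1, and let $\iota$ be the position that corresponds to $\tau$. Then $\Pi^{k_0+k,*}_\iota=(1-\tau^k)/n$.

**Statement 1.** By (2.1), the sequences $\Pi^k$ and $\Pi^{k,*}$ have the same limit. The claim follows from Proposition 2.1.

**Statement 2.** For $k=k_0+2^{2^{|w|}}$ we have $\Pi^{k,*}_\iota\ge1/(8n)$. By (2.1) and the choice of $\bar\varepsilon$, this gives $\Pi^{k+1}_\iota>1/(10n)$, whereas $\Pi^\infty_\iota=0$.

**Statement 3.** The upper bound is Theorem 2.1. For the lower bound, let $\mathcal L$ contain every word, and choose an integer $\gamma>L_f$ of polynomial bit length. The instance has $\mathrm{poly}(|w|)$ bits, and Statement 2 applies.

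**Statement 4.** With the same choice of $\gamma$, an approximation of $\Pi^\infty_\iota$ within $1/(20n)$ decides whether $w\in\mathcal L$, for any $\mathcal L\in\mathrm{EXP}$. By the deterministic time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{|w|})$. Its instances have $N\le\mathrm{poly}(|w|)$ bits. This excludes running time $O(2^{N^c})$ for sufficiently small $c>0$. ∎
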